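\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Number of Statistics Needed to Bound a Heterogeneous Sum:
Application to Chance Constrained Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical concentration inequalities describe a sum of independent variables by one or two aggregates, such as the total variance. The refined Bennett bound studied by Jacquet and Zorgati uses the upper bound and the variance of each of the $N$ summands. We determine how far it can be compressed. At a fixed risk $\tau\le 1/e$, every confidence bound that is a nondecreasing function of $r$ nonnegative sums or maxima exceeds the refined bound by a factor $\Omega(N^{1/(3r+2)})$ on some instance, and $r$ suitable sums achieve $O(N^{1/(3r-2)})$. For a fixed $K>1$, $(1+o(1))\ln N/\ln K$ sums achieve the factor $K$, uniformly in the risk. This number is optimal among monotone bounds when $\tau$ is exponentially small in $N$. We then let $N$ be unrestricted, each standard deviation being equal to the corresponding upper bound. In this case, no monotone use of finitely many aggregates improves the leading term, as $\tau\to0$, of the worst-case factor of Hoeffding's inequality. Once subtraction is allowed, $\Theta(\ln\ln(1/\tau))$ continuous sums or maxima are necessary and sufficient for a constant factor. Finally, we deduce upper and lower bounds on the rank of safe reformulations of the chance-constrained knapsack problem.
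\end{abstract}

\section{Introduction}

The inequalities of Hoeffding~\cite{Hoeffding}, Bennett~\cite{Bennett}, Bernstein and Cantelli share a convenient form. Each summand contributes to a few totals or maxima, and the confidence bound is an increasing function of these numbers. Two groups of variables can then be merged without looking at their members again. In a binary chance-constrained program, each total is a linear form in the decision vector.

Several refinements keep this form and bring in a further statistic, see e.g.\ Fuk and Nagaev~\cite{FukNagaev} or Pinelis~\cite{Pinelis}. Others give it up in order to exploit heterogeneity. Jebara~\cite{Jebara} keeps the parameters of every summand. Jacquet and Zorgati~\cite{JZ}, building on Bennett and on Nemirovski and Shapiro~\cite{NS}, compute the best Chernoff bound for given individual upper bounds and variances, and observe numerically that it improves on the classical inequalities at small risk. Related optimization-based bounds appear in~\cite{LoperRegier,Moucer}. Likewise, the two-sided estimates of Montgomery-Smith~\cite{MS} and Lata{\l}a~\cite{Latala} involve an interpolation norm or an Orlicz-type functional of the whole sequence.

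In this paper, we ask whether this change of form is necessary. Could an inequality with three or ten well-chosen statistics match the bound of~\cite{JZ}? If not, how many of its $2N$ parameters are really needed? We call \emph{rank} the number of statistics, and \emph{loss} the worst ratio between a confidence bound and that of~\cite{JZ}. Table~\ref{tab} summarizes the answers.

\begin{table}[!ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
Variables & Bounds & Unavoidable loss at rank $r$ & Construction\\
\hline\hline
at most $N$ & monotone & $\frac1{15}(N/\lceil L\rceil)^{1/(3r+2)}$ & loss $27\tau^{-1/2}N^{1/(3r-2)}$ at rank $r$\\
\hline
at most $N$ & continuous & $\frac1{14}(N/\lceil L\rceil)^{1/(4r)}$ & loss $1+\epsilon$ at rank $O(\epsilon^{-1}\ln(2N/\epsilon))$\\
\hline
any number, $\sigma=b$ & monotone & $z_\tau\sim\sqrt{2L}$, for every $r$ & loss $\sqrt{2L}$ at rank $1$ (Hoeffding)\\
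\hline
any number, $\sigma=b$ & continuous & $\frac1{16}L^{1/(4r)}$ & loss $1+\epsilon$ at rank $O(\epsilon^{-1}\ln(2L/\epsilon))$\\
\hline
\end{tabular}
\caption{Loss with respect to the refined Bennett bound, for $L=\ln(1/\tau)\ge1$ and $\epsilon\le 1$. Monotone and continuous bounds are defined in Section~\ref{sec:lower}.}
\label{tab}
\end{table}

We first prove that, at a fixed risk, a bounded number of statistics loses a power of $N$ (Theorems~\ref{thm:fixed} and~\ref{thm:cont}). The statistics are arbitrary within each class, and may be tuned to $N$ and $\tau$. We then show that $O(\ln N)$ sums are enough, with no assumption on the range of the data (Theorem~\ref{thm:grid}). For monotone bounds, the leading constants match in two regimes (Corollary~\ref{cor}). The least rank for a loss $K$ is asymptotic to $\ln N/\ln K$ when $K$ is fixed and the risk is exponentially small. It is asymptotic to $\ln N/(3\ln K)$ when the risk is fixed and $K=N^{o(1)}$ tends to infinity.

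To our knowledge, this trade-off has not been studied before. The closest works use additive descriptions of random items for a \emph{prescribed} capacity: the effective bandwidths of Kleinberg, Rabani and Tardos~\cite{KRT} and the signatures of Li and Yuan~\cite{LiYuan}. A confidence bound must instead output a margin whose scale is not known beforehand, see Remark~\ref{rem:threshold}. Mu, Pomatto, Strack and Tamuz~\cite{MPST} characterize the statistics that are additive and monotone for stochastic dominance. Wagstaff et al.~\cite{Wagstaff} bound the number of sums needed to approximate \emph{all} continuous symmetric functions, whereas we deal with one given function. Our use of the Borsuk--Ulam theorem follows their work and that of DeVore, Howard and Micchelli~\cite{DHM}. The pigeonhole step in Lemma~\ref{lem:pigeon} is the usual one for order dimension~\cite{DM}.

Section~\ref{sec:lower} contains the definitions and the lower bounds, and Section~\ref{sec:upper} the constructions. Section~\ref{sec:free} treats inequalities that hold for any number of variables. Section~\ref{sec:knap} deals with the knapsack problem.

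\paragraph{Notations.}
Throughout, $0<\tau\le1/e$, $L=\ln(1/\tau)$, $\ell=\lceil L\rceil$, and $z_\tau$ is the $(1-\tau)$-quantile of the standard normal law. An \emph{item} is a pair $\theta=(b_\theta,\sigma_\theta)$ of positive numbers. We put $\gamma_\theta=\sigma_\theta^2/b_\theta^2$ and $\pi_\theta=\gamma_\theta/(1+\gamma_\theta)$, and drop the index when possible. A \emph{family} is a finite multiset of items. We write $P+P'$ for the union with multiplicities, and $mP$ or $m\theta$ for $m$ copies. The integers $N$ and $r$ are positive.

\section{On aggregated confidence bounds}\label{sec:lower}

Random variables $(X_\theta)_{\theta\in P}$ are \emph{admissible} if they are independent and centered, with $X_\theta\le b_\theta$ and $\E[X_\theta^2]\le\sigma_\theta^2$. A number $d$ is a \emph{safe margin} for $P$ if $\Prob[\sum_{\theta\in P}X_\theta>d]\le\tau$ for all admissible variables. An infimum of safe margins is safe. The \emph{extremal law} of an item gives mass $\pi$ to $b$ and mass $1-\pi$ to $-\gamma b$. Its log-moment-generating function is
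\[
\psi_\theta(t)=\ln\frac{\gamma e^{tb}+e^{-t\gamma b}}{1+\gamma}\enspace.
\]

\begin{prop}[Refined Bennett bound~\cite{Bennett,NS,JZ}]\label{prop:JZ}
Admissible variables satisfy $\ln\E[e^{tX_\theta}]\le\psi_\theta(t)$ for all $t\ge0$. Hence, with $\Lambda_P=\sum_{\theta\in P}\psi_\theta$, the margin
\[
B(P):=\inf_{t>0}\frac{\Lambda_P(t)+L}{t}
\]
is safe for $P$.
\end{prop}
This is the quantity $N\alpha_\tau$ computed by double bisection in~\cite{JZ}. It equals $\sum_\theta b_\theta$ when $\tau\le\prod_\theta\pi_\theta$.

\paragraph{Rank and loss.}
A \emph{bound} on a class of families assigns a safe margin $U(P)$ to each family $P$ of the class. Its \emph{loss} is the supremum of $U(P)/B(P)$ over the nonempty families of the class. In this section and the next, the class consists of all families of at most $N$ items.

An \emph{aggregate} is a real function $\Phi$ of families such that, for all $P,P'$ and all integers $m\ge1$,
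\begin{enumerate}[label=(A\arabic*),nosep]
\item $\Phi(P)\le\Phi(P+P')$,
\item $\Phi(P)\le\Phi(P')$ implies $\Phi(mP)\le\Phi(mP')$.
\end{enumerate}
For any function $\phi\ge0$, the sum $\sum_{\theta\in P}\phi(\theta)$ and the maximum $\max_{\theta\in P}\phi(\theta)$ are aggregates. We consider bounds $U=G(\Phi_1,\dots,\Phi_r)$ of two kinds.
\begin{itemize}
\item $U$ is \emph{monotone of rank $r$} if the $\Phi_a$ are aggregates and $G$ is nondecreasing in each argument. No regularity is required.
\item $U$ is \emph{continuous of rank $r$} if $\Phi=(\Phi_1,\dots,\Phi_r)$ is continuous in the parameters of the items, for each family size, and if $\Phi(mP)$ is determined by $m$ and $\Phi(P)$. Sums and maxima of continuous functions of any sign qualify. The function $G$ is arbitrary.
\end{itemize}
Some restriction is needed, since a single sum encodes the whole family when the values of $\phi$ are linearly independent over $\mathbb{Q}$. Cantelli's bound is monotone of rank one, and those of Bennett and Bernstein are monotone of rank two. A minimum of monotone bounds is monotone, with the sum of their ranks.

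\begin{lemma}[Properties of $B$]\label{lem:B}~
\begin{enumerate}[label=(\roman*),nosep]
\item The function $\psi_\theta(t)/t$ is nondecreasing, with values in $]0,b_\theta]$. Moreover, $B(mP)\le mB(P)$ and $B(P')\le B(P+P')\le\sum_{\theta\in P}b_\theta+B(P')$.
\item If $\gamma_\theta\ge1$, then $\psi_\theta(t)/t^2$ is nonincreasing and at most $\sigma_\theta^2/2$. If $\gamma_\theta\ge1$ for all $\theta\in P$, then $B(P)\le(2L\sum_{\theta\in P}\sigma_\theta^2)^{1/2}$.
\item Suppose that $P$ contains $n\ge1$ copies of $\theta$ and that $\pi_\theta^n>\tau$, which holds if $n\le L\gamma_\theta$. Then every safe margin for $P$ is at least $nb_\theta$.
\item For $P$ nonempty and $\epsilon>0$, some $t\le L/(\epsilon B(P))$ satisfies $(\Lambda_P(t)+L)/t\le(1+\epsilon)B(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\psi_\theta$ is strictly convex, with $\psi_\theta(0)=\psi_\theta'(0)=0$ and $\psi_\theta(t)\le tb_\theta$. The inequalities on $B$ then follow from its definition.

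(ii) We have $\psi_\theta''(t)=b^2(1+\gamma)^2p_t(1-p_t)$, where the tilted probability $p_t$ of the atom $b$ increases from $\pi\ge1/2$. So $\psi_\theta''$ decreases from $\sigma^2$, and $\psi_\theta(t)/t^2=\int_0^1(1-u)\psi_\theta''(ut)\,du$ has the stated properties. Optimizing over $t$ gives the bound on $B$.

(iii) Give the extremal law to these $n$ copies, and let the other variables be zero. The sum equals $nb$ with probability $\pi^n$, and $\pi^n=(1+1/\gamma)^{-n}>e^{-n/\gamma}$.

(iv) By (i), $B(P)\ge\min\{L,\Lambda_P(1)\}>0$. Let $t_0=L/(\epsilon B(P))$. If the infimum defining $B(P)$ is attained in $]0,t_0]$, we are done. Otherwise it equals the infimum over $t\ge t_0$. Then $\Lambda_P(t_0)/t_0\le B(P)$ by (i), and $t_0$ is suitable.
\end{proof}

For a single item with $\sigma=b$, items (i) and (iii) show that the loss of any bound is at least $1$. The next lemma produces two families that $r$ aggregates must rank in the same order.

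\begin{lemma}[Domination]\label{lem:pigeon}
Let $\theta_0,\dots,\theta_r$ be items, $k$ a positive integer, and $n_0,\dots,n_r$ positive multiples of $k$. Define
\begin{equation}\label{eq:AC}
A_i=n_i\theta_i,\qquad C_i=\sum_{j<i}\frac{n_i}{k}\,\theta_j+\sum_{j>i}kn_i\,\theta_j\enspace.
\end{equation}
For any aggregates $\Phi_1,\dots,\Phi_r$, there is an index $i$ such that $\Phi_a(A_i)\le\Phi_a(C_i)$ for all $a$.
\end{lemma}
\begin{proof}
Otherwise, each of the $r+1$ indices has an aggregate for which the inequality fails. Two indices $i<j$ share the same aggregate $\Phi$. By (A1),
\[
\Phi(kn_i\,\theta_j)<\Phi(n_i\theta_i)\qquad\text{and}\qquad\Phi\Big(\frac{n_j}{k}\,\theta_i\Big)<\Phi(n_j\theta_j)\enspace.
\]
The contrapositive of (A2) cancels the factors $n_i$ and $n_j/k$. We get $\Phi(k\theta_j)<\Phi(\theta_i)<\Phi(k\theta_j)$, which is absurd.
\end{proof}

\begin{theorem}[Monotone bounds]\label{thm:fixed}
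Every monotone bound of rank $r$ on families of at most $N$ items has loss at least
\[
\frac1{15}\left(\frac N\ell\right)^{1/(3r+2)}\enspace.
\]
\end{theorem}
\begin{proof}
Let $x=(N/\ell)^{1/(3r+2)}$. As the loss is at least $1$, we may assume $x\ge3$. Then $k=\lfloor x/3\rfloor\ge x/6$. For $0\le i\le r$, define $n_i$ and the item $\theta_i$ by
\[
n_i=\ell k\,(2k)^{3(r-i)},\qquad b_i=2^i,\qquad\gamma_i=n_i/L\ge1\enspace,
\]
and put $d_i=n_ib_i$. The families~\eqref{eq:AC} have at most $rkn_0$ items, and
\begin{equation}\label{eq:size}
rkn_0\le(r+1)^2kn_0=(r+1)^2\,8^r\ell\,k^{3r+2}\le\ell(3k)^{3r+2}\le N\enspace.
\end{equation}
By Lemma~\ref{lem:B}(iii), $U(A_i)\ge d_i$. In $C_i$, we control the items $j<i$ by their upper bounds and the items $j>i$ by their variances:
\[
\frac{n_i}{k}\sum_{j<i}b_j\le\frac{d_i}{k},\qquad
L\,kn_i\sum_{j>i}\sigma_j^2=kn_i\sum_{j>i}n_j4^j\le kd_i^2\sum_{u\ge1}(2k^3)^{-u}\le\frac{d_i^2}{k^2}\enspace.
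\]
Lemma~\ref{lem:B}(i)--(ii) gives
\begin{equation}\label{eq:BC}
B(C_i)\le(1+\sqrt2)\,d_i/k\enspace.
\end{equation}
For the index $i$ of Lemma~\ref{lem:pigeon}, monotonicity yields $U(C_i)\ge U(A_i)\ge d_i$. The loss is therefore at least $k/(1+\sqrt2)\ge x/15$.
\end{proof}

\begin{remark}
The proof invokes safety only for summands that follow their extremal laws. The theorem thus also covers inequalities whose aggregates use further information on the individual laws, such as ranges, higher absolute moments or Orlicz norms. The hard items have $\sigma\ge b$, as permitted by the one-sided assumptions of~\cite[Theorem 2.3]{JZ}. Items with $\sigma>b$ are needed for the loss to grow with $N$ at a fixed risk, see Remark~\ref{rem:true}.
\end{remark}

When the risk is small, items with $\sigma<b=1$ give a bound that is informative for every loss $K>1$.

\begin{theorem}[Small risk]\label{thm:small}
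Fix $K>1$ and let $N'=\min\{N,L\}$. As $N'\to\infty$, every monotone bound with loss at most $K$ on families of at most $N$ items has rank $r\ge(1-o(1))\ln N'/\ln K$.
\end{theorem}
\begin{proof}
Fix $\beta>K$ and $\eta\in\,]0,1[$ such that $1/\beta+4\eta<1/K$. Let $k=\lceil r/\eta\rceil$ and $n_i=k\lceil\beta^{r-i}/\eta\rceil$ for $0\le i\le r$. The $n_i$ are nonincreasing, and
\[
n_{i+1}\le(1/\beta+\eta)\,n_i,\qquad rkn_0\le8r^3\beta^r/\eta^3\enspace.
\]
Suppose that $2rkn_0\le\eta N'$. Define $\theta_i$ by $b_i=1$ and $\pi_i=2e^{-L/n_i}$; note that $\pi_i\le2e^{-2}<1/2$. The families~\eqref{eq:AC} have at most $N$ items, and $U(A_i)\ge n_i$ since $\pi_i^{n_i}>\tau$.

For $i<r$, take $t=L/n_{i+1}$. Every $j>i$ has $\psi_{\theta_j}(t)\le\ln(1+\pi_je^t)\le2$. These items contribute at most $2rkn_i\le\eta L$ to $\Lambda_{C_i}(t)$, so that
\[
B(C_i)\le\frac{rn_i}{k}+(1+\eta)\,n_{i+1}\le(1/\beta+4\eta)\,n_i<n_i/K\enspace.
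\]
Also, $B(C_r)\le\eta n_r<n_r/K$. Hence $U(C_i)<U(A_i)$ for all $i$, contradicting Lemma~\ref{lem:pigeon}.

We conclude that $16r^3\beta^r>\eta^4N'$, and so $r\ge(1-o(1))\ln N'/\ln\beta$. It remains to let $\beta$ decrease to $K$.
\end{proof}

\paragraph{Dropping monotonicity.}
We use the Borsuk--Ulam theorem in the following form: a continuous map from the boundary of $[-1,1]^{r+1}$ to $\R^r$ takes the same value at some pair of points $s$ and $-s$.

\begin{theorem}[Continuous bounds]\label{thm:cont}
Every continuous bound of rank $r$ on families of at most $N$ items has loss at least $\frac1{14}(N/\ell)^{1/(4r)}$.
\end{theorem}
\begin{proof}
Let $x=(N/\ell)^{1/(4r)}$. We may assume $x\ge2$, so that $k=\lfloor x/2\rfloor\ge x/4$. For $0\le j\le r$, put $n_j=\ell(8k^4)^{r-j}$ and $d_j=n_j(2k)^j$. For $s$ on the boundary of the cube, let $P(s)$ consist of the $r+1$ items
\[
b_j=k^{s_j/2}(2k)^j,\qquad\gamma_j=n_j/L\ge1\enspace.
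\]
Choose $s$ with $\Phi(P(s))=\Phi(P(-s))$. Exchanging $s$ and $-s$ if necessary, we have $s_i=1$ for some $i$. The families $A=n_iP(s)$ and $C=n_iP(-s)$ have the same statistics, and their size is at most $(r+1)n_0\le\ell(2k)^{4r}\le N$. By Lemma~\ref{lem:B}(iii), $U(C)=U(A)\ge\sqrt k\,d_i$.

In $C$, the upper bounds of the items $j\le i$ add up to at most
\[
\frac{d_i}{\sqrt k}+\sqrt k\,d_i\sum_{u\ge1}(2k)^{-u}\le\frac{2d_i}{\sqrt k}\enspace.
\]
The total variance of the items $j>i$ is at most $L^{-1}kd_i^2\sum_{u\ge1}(2k^2)^{-u}\le d_i^2/(kL)$. Thus $B(C)\le(2+\sqrt2)d_i/\sqrt k$, and the loss is at least $k/(2+\sqrt2)\ge x/14$.
\end{proof}

\section{Computing confidence bounds from few sums}\label{sec:upper}

A natural idea is to record $\Lambda_P$ on a geometric grid of values of $t$. As the scale of the data is unknown, this grid is infinite. However, only a short window of it matters for a given family, which allows us to fold the grid modulo $r$.

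\begin{lemma}[Folding]\label{lem:fold}
Let $M,\delta>0$ and let $(g_j)_{j\in\Z}$ be continuous functions of an item, with values in $[0,M]$. Suppose that, on each compact set of items, $g_j=0$ for all sufficiently negative $j$. Put $g_j(P)=\sum_{\theta\in P}g_j(\theta)$, $W=1+NM/\delta$ and
\[
E_j(P)=\sum_{u\in\Z}W^{-u}g_{j+ur}(P)\enspace.
\]
\begin{enumerate}[label=(\roman*),nosep]
\item Each $E_j$ is the sum over $P$ of a continuous nonnegative function, and is a fixed positive multiple of one of $E_0,\dots,E_{r-1}$. Moreover, $E_j(P)\ge g_j(P)$.
\item If $|P|\le N$ and $g_{j'}(P)=0$ for all $j'\le j-r$, then $E_j(P)\le g_j(P)+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The series converges locally uniformly, its terms are nonnegative, and $E_{j+r}=WE_j$. This gives (i). In (ii), the terms $u<0$ vanish and the terms $u>0$ add up to at most $NM/(W-1)=\delta$.
\end{proof}

\begin{theorem}[Compression at any risk]\label{thm:grid}
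Let $\beta>1$, $\epsilon\in\,]0,1]$ and $r=\lceil\ln(2N/\epsilon^2)/\ln\beta\rceil$. There is a nondecreasing function $U$ of $r$ sums of continuous nonnegative functions such that, for all nonempty families of at most $N$ items,
\[
B(P)\le U(P)\le\beta(1+\epsilon)^3B(P)\enspace.
\]
\end{theorem}
\begin{proof}
Let $t_j=\beta^j$, $\delta=\epsilon L$ and $M=4L/\epsilon$. We apply Lemma~\ref{lem:fold} to $g_j(\theta)=\min\{(\psi_\theta(t_j)-\delta/N)_+,M\}$ and define, with $\inf\emptyset=+\infty$,
\[
U(P)=\inf\left\{\frac{E_j(P)+\delta+L}{t_j}\ :\ j\in\Z,\ E_j(P)<M\right\}\enspace.
\]
This is a nondecreasing function of $E_0,\dots,E_{r-1}$. If $E_j(P)<M$, no item is capped at $M$, and so $\Lambda_P(t_j)\le E_j(P)+\delta$. Therefore $U\ge B$.

Conversely, take $t$ from Lemma~\ref{lem:B}(iv) and $j$ with $t/\beta<t_j\le t$. Then
\[
\Lambda_P(t_j)\le\Lambda_P(t)\le2L/\epsilon,\qquad\frac{\Lambda_P(t_j)+L}{t_j}\le\beta(1+\epsilon)B(P)\enspace.
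\]
For $j'\le j-r$, Lemma~\ref{lem:B}(i) gives $\Lambda_P(t_{j'})\le2\beta^{-r}L/\epsilon\le\delta/N$, hence $g_{j'}(P)=0$. It follows that $E_j(P)\le\Lambda_P(t_j)+\delta<M$, and
\[
U(P)\le\frac{\Lambda_P(t_j)+(1+2\epsilon)L}{t_j}\le\beta(1+\epsilon)^3B(P)\enspace.\qedhere
\]
\end{proof}

\paragraph{A coarser grid at fixed risk.}
To approach the exponent of Theorem~\ref{thm:fixed}, we replace $\psi_\theta$ by a function whose growth is controlled from both sides. Let
\[
h_\theta(t)=\min\{t^2\sigma_\theta^2,\,tb_\theta\},\qquad H_P=\sum_{\theta\in P}h_\theta\enspace.
\]
These functions are increasing, and
\begin{equation}\label{eq:growth}
h_\theta(st)\le\max\{s,s^2\}\,h_\theta(t)\qquad(s,t>0)\enspace.
\end{equation}
For $P$ nonempty, define $D(P)$ by $H_P(1/D(P))=1$. This is an Orlicz-type functional in the spirit of~\cite{Latala,MS}.

\begin{lemma}[Properties of $D$]\label{lem:D}
If $H_P(1/u)\le3$, then $4u/\sqrt\tau$ is a safe margin for $P$. Moreover, $B(P)\ge0.3\,D(P)$.
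\end{lemma}
\begin{proof}
The upper bounds of the items with $h_\theta(1/u)=b_\theta/u$ add up to at most $3u$. The other items have total variance at most $3u^2$. By Chebyshev's inequality, $(3+\sqrt{3/\tau})u$ is safe, and this is at most $4u/\sqrt\tau$ as $\tau\le1/e$.

For the second claim, rescale so that $D(P)=1$. Consider an item, and let $h=\min\{\sigma^2,b\}\le1$ and $b'=\min\{b,\sigma\}$. The centered variable $Y_\theta$ with values $b'$ and $-h/b'$ has variance $h$, so it is admissible. It also satisfies $|Y_\theta|\le1$. Indeed, if $\sigma\le b$ then $\sigma\le1$ and $Y_\theta=\pm\sigma$, and if $\sigma>b$ then $b\le1$ and $h/b\le1$. Since $e^y\ge1+y+y^2/e$ for $y\ge-1$, Proposition~\ref{prop:JZ} gives
\[
\psi_\theta(1)\ge\ln\E[e^{Y_\theta}]\ge\ln(1+h/e)\ge0.3\,h\enspace.
\]
Hence $\Lambda_P(t)/t\ge0.3$ for $t\ge1$, while $L/t\ge1$ for $t\le1$.
\end{proof}

\begin{theorem}[Compression at fixed risk]\label{thm:coarse}
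There is a bound on families of at most $N$ items which is a nondecreasing function of $r$ sums of continuous nonnegative functions, and whose loss is at most $27\,\tau^{-1/2}N^{1/(3r-2)}$.
\end{theorem}
\begin{proof}
Let $k=N^{1/(3r-2)}$, assuming as we may that $N\ge2$. Put $t_j=k^{3j}$, $\delta=k^{-2}$ and $M=3k^2$. We apply Lemma~\ref{lem:fold} to
\[
g_j(\theta)=\min\{h_\theta(t_j),M\}\cdot\min\big\{1,\,(Nh_\theta(kt_j)-1)_+\big\}
\]
and define
\[
v_j=\max\Big\{E_j(P),\sqrt{E_j(P)},\frac1k\Big\},\qquad
U(P)=\frac4{\sqrt\tau}\,\inf\Big\{\frac{v_j}{t_j}\ :\ j\in\Z,\ E_j(P)<M\Big\}\enspace.
\]

\emph{Safety.} Suppose that $E_j(P)<M$. The items with $h_\theta(kt_j)<2/N$ contribute at most $2$ to $H_P(t_j/v_j)$, since $t_j/v_j\le kt_j$. Each other item has $g_j(\theta)=h_\theta(t_j)$. By~\eqref{eq:growth}, these contribute at most $\max\{v_j^{-1},v_j^{-2}\}E_j(P)\le1$. So Lemma~\ref{lem:D} applies with $u=v_j/t_j$.

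\emph{Loss.} Choose $j$ such that $s=t_jD(P)$ lies in $]k^{-2},k]$. For $j'\le j-r$ we have $kt_{j'}D(P)\le k^{2-3r}=1/N$. By~\eqref{eq:growth}, $H_P(kt_{j'})\le1/N$, and so $g_{j'}(P)=0$. Consequently,
\[
E_j(P)\le H_P(t_j)+k^{-2}\le2\max\{s,s^2\}<M\enspace.
\]
As $k^{-2}<s\le k$, each of the three terms defining $v_j$ is at most $2ks$. We obtain $U(P)\le8kD(P)/\sqrt\tau$, and Lemma~\ref{lem:D} concludes.
\end{proof}

\begin{remark}\label{rem:true}
If all items have $\sigma\le b$, the proof of Lemma~\ref{lem:D} shows that $D(P)^2=\sum_\theta\sigma_\theta^2$. On such families, Cantelli's bound has loss $O(\tau^{-1/2})$ for every $N$.

Besides, the choice of $B$ as a benchmark is not essential. When $D(P)=1$, the sum $S=\sum_\theta Y_\theta$ has $\E[S^2]=1$ and $\E[S^4]\le4$. H\"older's inequality gives $\E[S_+]\ge1/4$, and then $\Prob[S>1/8]\ge1/64$ by Cauchy--Schwarz. For $\tau<1/64$, the bound of Theorem~\ref{thm:coarse} is therefore within a factor $64\,\tau^{-1/2}N^{1/(3r-2)}$ of the smallest safe margin.
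\end{remark}

\begin{corollary}[Optimal rank]\label{cor}
Let $r^*$ be the least rank of a monotone bound with loss at most $K$ on families of at most $N$ items, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item For fixed $\tau$ and $K>1$, $r^*=\Theta(\ln N)$. The same holds for continuous bounds.
\item For fixed $\tau$, if $K\to\infty$ and $K=N^{o(1)}$, then $r^*=(1+o(1))\ln N/(3\ln K)$.
\item For fixed $K>1$ and $c>0$, if $\tau\le e^{-cN}$, then $r^*=(1+o(1))\ln N/\ln K$.
\end{enumerate}
\end{corollary}
\begin{proof}
For fixed $K$, apply Theorem~\ref{thm:grid} with $\epsilon=1/\ln N$ and $\beta=K/(1+\epsilon)^3$. It gives a bound of rank $(1+o(1))\ln N/\ln K$, uniformly in $\tau$, which is both monotone and continuous. The lower bounds come from Theorems~\ref{thm:fixed} and~\ref{thm:cont} in (i), and from Theorem~\ref{thm:small} in (iii). For (ii), as soon as $K>27/\sqrt\tau$, Theorems~\ref{thm:fixed} and~\ref{thm:coarse} give
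\[
\frac{\ln(N/\ell)}{3\ln(15K)}-\frac23\ \le\ r^*\ \le\ \left\lceil\frac{\ln N}{3\ln(K\sqrt\tau/27)}+\frac23\right\rceil\enspace.\qedhere
\]
\end{proof}

\section{Bounds for an unrestricted number of variables}\label{sec:free}

The statistics of the classical inequalities do not depend on $N$. We study this requirement on \emph{balanced} families, in which every item has $\sigma=b$. The extremal laws are then symmetric, $\psi_\theta(t)=\ln\cosh(tb_\theta)$, and Hoeffding's bound is $\sqrt{2LV}$ with $V=\sum_{\theta\in P}b_\theta^2$. By Lemma~\ref{lem:B}(ii), $\Lambda_P(t)\ge\ln\cosh(t\sqrt V)\ge t\sqrt V-\ln2$, so that
\begin{equation}\label{eq:balanced}
\sqrt V\le B(P)\le\sqrt{2LV}\enspace.
\end{equation}
The loss of Hoeffding's bound is thus $\sqrt{2L}$, attained by a single item. Since $z_\tau\sim\sqrt{2L}$ as $\tau\to0$, the next theorem shows that additional aggregates cannot even improve the leading constant.

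\begin{theorem}[Asymptotic optimality of Hoeffding's bound]\label{thm:ramsey}
On the class of all balanced families, every monotone bound of finite rank has loss at least $z_\tau$.
\end{theorem}
\begin{proof}
Suppose that the loss is $K<z_\tau$. Choose $z\in\,]K,z_\tau[$ and an integer $p\ge2$ such that
\[
K\big(1+\sqrt{2L/p}\big)<z\sqrt{1-1/p}\enspace.
\]
By the central limit theorem, there is $n_0$ such that $U(n\theta)\ge zb_\theta\sqrt n$ for all balanced items $\theta$ and all $n\ge n_0$. Let $m\ge2n_0$ be a multiple of $p$. For $i\ge0$, let $\theta_i$ be the balanced item with $b_i=m^{-i/2}$. For $i<j<l$, define
\[
A_{ij}=(1-1/p)\,m^{j-i}\,\theta_j,\qquad C_{il}=\theta_i+(m^{l-i}/p)\,\theta_l\enspace.
\]
All multiplicities are integers. Lemma~\ref{lem:B} gives
\[
U(C_{il})\le K\big(1+\sqrt{2L/p}\big)b_i<z\sqrt{1-1/p}\;b_i\le U(A_{ij})\enspace.
\]
Color the triple $\{i,j,l\}$ by an aggregate that is smaller on $C_{il}$ than on $A_{ij}$. There are finitely many colors. By Ramsey's theorem, all triples of some infinite set $i_0<i_1<\cdots$ have the same color $\Phi$.

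By (A1), $\Phi(\theta_{i_u})\le\Phi(A_{i_ui_{u+1}})$ for all $u$. Applying (A2) repeatedly, we obtain for every $s\ge1$
\[
\Phi(A_{i_0i_1})\le\Phi\big((1-1/p)^s\,m^{i_s-i_0}\,\theta_{i_s}\big)\enspace.
\]
Take $s\ge2$ with $(1-1/p)^s\le1/p$. The family on the right is then contained in $C_{i_0i_s}$, whence $\Phi(A_{i_0i_1})\le\Phi(C_{i_0i_s})$. This contradicts the color of $\{i_0,i_1,i_s\}$.
\end{proof}

This obstruction disappears if the variance of the large items may be subtracted from the total variance.

\begin{theorem}[Gain from subtraction]\label{thm:signed}
Consider the class of all balanced families.
\begin{enumerate}[label=(\roman*),nosep]
\item For $\epsilon\in\,]0,1]$, some continuous bound of rank $4+\lceil\ln(L/\epsilon^2)/\ln(1+\epsilon)\rceil$ satisfies $B\le U\le(1+\epsilon)^3B$.
\item Every continuous bound of rank $r$ has loss at least $\frac1{16}L^{1/(4r)}$.
\end{enumerate}
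Hence, for a fixed loss $K>1$, the least rank of a continuous bound is $\Theta(\ln\ln(1/\tau))$ as $\tau\to0$.
\end{theorem}
\begin{proof}
(i) Let $\beta=1+\epsilon$, $q=2+\lceil\log_\beta(L/\epsilon^2)\rceil$ and $W=qL/\epsilon^3$. For $j\in\Z$, put
\[
v_j=\sum_{\theta\in P}b_\theta^2\,\big(1-|\log_\beta b_\theta-j|\big)_+,\qquad E_j=\sum_{u\in\Z}W^uv_{j+uq}\enspace.
\]
Then $\sum_jv_j=V$, and only the items with $\beta^{j-1}<b<\beta^{j+1}$ contribute to $v_j$. Our $q+2$ statistics are $V$, $b_{\max}=\max_\theta b_\theta$ and $E_0,\dots,E_{q-1}$. They determine every $E_j$, since $E_{j+q}=E_j/W$.

Let $J=\lceil\log_\beta b_{\max}\rceil$. As $v_j=0$ for $j>J$, we have $v_j\le E_j\le v_j+V/W$ for $J-q<j\le J$. With $\kappa_t(b)=\ln\cosh(tb)/b^2$, we define
\[
\widehat\Lambda(t)=\frac{t^2}{2}V-\sum_{j=J-q+1}^{J}\Big(E_j-\frac VW\Big)\Big(\frac{t^2}2-\kappa_t(\beta^{j-1})\Big),\qquad
U(P)=\inf_{t>0}\frac{\widehat\Lambda(t)+L}{t}\enspace.
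\]
Replacing $E_j-V/W$ by $v_j$ in $\widehat\Lambda$ gives
\[
\Lambda^\circ(t)=\sum_{j>J-q}v_j\,\kappa_t(\beta^{j-1})+\frac{t^2}2\sum_{j\le J-q}v_j\enspace.
\]
The function $\kappa_t$ is nonincreasing and at most $t^2/2$. Hence $\Lambda_P\le\Lambda^\circ\le\widehat\Lambda\le\Lambda^\circ+qt^2V/(2W)$, and in particular $U\ge B$.

Now take $t$ from Lemma~\ref{lem:B}(iv). By~\eqref{eq:balanced}, $tb_{\max}\le t\sqrt V\le L/\epsilon$, so that $qt^2V/(2W)\le\epsilon L$. Consider an item $b$ contributing to $v_j$. If $j>J-q$, then $\kappa_t(\beta^{j-1})\le\beta^2\kappa_t(b)$, because $b\,\kappa_t(b)$ is nondecreasing in $b$. If $j\le J-q$, then $tb\le\beta^{2-q}\,tb_{\max}\le\epsilon$, and the inequality $\ln\cosh x\ge x^2/2-x^4/12$ gives $t^2/2\le\beta\kappa_t(b)$. Therefore $\Lambda^\circ(t)\le\beta^2\Lambda_P(t)$. We obtain $\widehat\Lambda(t)+L\le\beta^2(\Lambda_P(t)+L)$, and so $U\le\beta^3B$.

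(ii) We adapt the proof of Theorem~\ref{thm:cont}. We may assume $x=L^{1/(4r)}\ge2$. Put $k=\lfloor x/2\rfloor\ge x/4$ and $m=8k^4$, so that $m^r\le L$. Let $n=m^r\lfloor L/m^r\rfloor\in[L/2,L]$ and $d_j=n(4k^3)^{-j}$. For $0\le j\le r$, let $P(s)$ contain $m^j$ balanced items with $b=k^{s_j/2}(4k^3)^{-j}$.

As before, choose $s$ with $\Phi(P(s))=\Phi(P(-s))$ and $s_i=1$. Let $A$ and $C$ consist of $n/m^i$ copies of $P(s)$ and of $P(-s)$ respectively. The family $A$ contains $n\le L$ items of index $i$, so $U(C)=U(A)\ge\sqrt k\,d_i$. In $C$, the upper bounds of the items $j\le i$ add up to at most $d_i/\sqrt k+\sqrt k\,d_i\sum_{u\ge1}(2k)^{-u}\le2d_i/\sqrt k$. The other items have total variance at most $n^{-1}kd_i^2\sum_{u\ge1}(2k^2)^{-u}\le2d_i^2/(kL)$. Thus $B(C)\le4d_i/\sqrt k$, and the loss is at least $k/4\ge x/16$.
\end{proof}

\section{Application to Chance-Constrained Programming}\label{sec:knap}

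Consider $N$ objects with independent random weights $\omega_e$ of known means $\overline\omega_e$, where the deviation $\omega_e-\overline\omega_e$ is admissible for an item $\theta_e$. A decision $y\in\{0,1\}^N$ selects a family $P_y$. For a capacity $c$, the knapsack formulation of~\cite{JZ} uses the margin $B(P_y)$ to enforce the chance constraint. The formulations based on Hoeffding's and Cantelli's inequalities have instead the shape
\begin{equation}\label{eq:knap}
\overline\omega^Ty+G(Ty)\le c,\qquad T\in\R_+^{r\times N},\quad G\text{ nondecreasing}\enspace,
\end{equation}
with $r=1$. We call the pair $(T,G)$ \emph{safe} if $G(Ty)$ is a safe margin for $P_y$ for every $y$. Unlike in Section~\ref{sec:lower}, the pair may now be designed for the instance at hand, and identical items may receive different columns. The lower bound survives, up to a factor $r$.

\begin{prop}\label{prop:knap}~
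\begin{enumerate}[label=(\roman*),nosep]
\item For $\epsilon\in\,]0,1]$, every instance has a safe pair with $r=\lceil\ln(2N/\epsilon^2)/\ln(1+\epsilon)\rceil$ rows such that $G(Ty)\le(1+\epsilon)^4B(P_y)$ for all $y\neq0$. The column of an object depends only on its item and on $N,\tau,\epsilon$.
\item For all $r$ and $N$, there is an instance on which every safe pair with $r$ rows satisfies, for some $y\ne0$,
\[
G(Ty)\ge\frac1{15\,r}\left(\frac N\ell\right)^{1/(3r+2)}B(P_y)\enspace.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Item (i) is Theorem~\ref{thm:grid} with $\beta=1+\epsilon$.

For (ii), we keep the notation of the proof of Theorem~\ref{thm:fixed}. If $x<3$, any instance containing a balanced item is suitable. Otherwise, let $m=kn_0$ and take $(r+1)m$ copies of each of $\theta_0,\dots,\theta_r$. By~\eqref{eq:size} there are at most $N$ of them, and we complete the instance arbitrarily.

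For each row $a$ and each $j$, mark the $m$ copies of $\theta_j$ that have the largest entries in row $a$, and let $\phi_a(\theta_j)$ be the smallest of these entries. Let $\Phi_a$ be the sum associated with $\phi_a$, extended by zero to other items, and let $i$ be given by Lemma~\ref{lem:pigeon}.

At least $m\ge n_i$ copies of $\theta_i$ are marked by no row; let $y'$ select $n_i$ of them. For each row, choose a copy of $C_i$ among the objects marked by that row, which is possible as the multiplicities in $C_i$ are at most $m$. Let $y$ select the union of these $r$ sets. For every $a$,
\[
(Ty')_a\le\Phi_a(A_i)\le\Phi_a(C_i)\le(Ty)_a\enspace,
\]
and so $G(Ty)\ge G(Ty')\ge d_i$. On the other hand, $P_y$ is contained in $rC_i$, so $B(P_y)\le r(1+\sqrt2)d_i/k$ by~\eqref{eq:BC}.
\end{proof}

\begin{remark}\label{rem:threshold}
Testing one prescribed margin $d$ is much easier. The single inequality $\Lambda_P(2L/d)\le L$ implies $B(P)\le d$, and by Lemma~\ref{lem:B}(i) it holds whenever $B(P)<d/2$. In~\eqref{eq:knap}, the available margin $c-\overline\omega^Ty$ varies with the decision. Note also that Proposition~\ref{prop:knap} compares margins and makes no claim on optimal profits.
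\end{remark}

\section{Conclusion and perspectives}

The $2N$ parameters of the refined Bennett bound can be replaced by $O(\ln N)$ sums at the cost of any fixed factor $K>1$. At a fixed risk, neither monotone nor continuous bounds can reduce this order. On balanced families of unrestricted size, Hoeffding's inequality has asymptotically the best loss among monotone bounds of finite rank, and doing better requires giving up monotonicity.

Some gaps remain. For a given $r$ and a fixed risk, we locate the exponent of the optimal monotone loss only between $1/(3r+2)$ and $1/(3r-2)$. For $r\ge3$, we do not know whether subtraction can bring it down towards $1/(4r)$. Finally, we have counted statistics rather than bits. The folded sums have a wide dynamic range, and their numerical use inside a solver has not been tested.

\begin{thebibliography}{99}\small
\bibitem{Bennett} G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57 (1962), 33--45.
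\bibitem{DHM} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63 (1989), 469--478.
\bibitem{DM} B.~Dushnik and E.~W.~Miller. Partially ordered sets. \emph{Amer. J. Math.} 63 (1941), 600--610.
\bibitem{FukNagaev} D.~Kh.~Fuk and S.~V.~Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16 (1971), 643--660.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{JZ} Q.~Jacquet and R.~Zorgati. Tight bound for sum of heterogeneous random variables: application to chance constrained programming. arXiv:2211.12275, 2022.
\bibitem{Jebara} T.~Jebara. A refinement of Bennett's inequality with applications to portfolio optimization. arXiv:1804.05454, 2018.
\bibitem{KRT} J.~Kleinberg, Y.~Rabani and \'E.~Tardos. Allocating bandwidth for bursty connections. \emph{SIAM J. Comput.} 30 (2000), 191--217.
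\bibitem{Latala} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.} 25 (1997), 1502--1513.
\bibitem{LiYuan} J.~Li and W.~Yuan. Stochastic combinatorial optimization via Poisson approximation. \emph{Proc. STOC}, 2013.
\bibitem{LoperRegier} J.~Loper and J.~Regier. A new tail bound for the sum of bounded independent random variables. arXiv:2503.17594, 2025.
\bibitem{MS} S.~J.~Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109 (1990), 517--522.
\bibitem{Moucer} C.~Moucer, A.~Taylor and F.~Bach. Constructive approaches to concentration inequalities with independent random variables. arXiv:2408.16480, 2024.
\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. Monotone additive statistics. \emph{Econometrica} 92 (2024).
\bibitem{NS} A.~Nemirovski and A.~Shapiro. Convex approximations of chance constrained programs. \emph{SIAM J. Optim.} 17 (2006), 969--996.
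\bibitem{Pinelis} I.~Pinelis. On the Bennett--Hoeffding inequality. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014), 15--27.
\bibitem{Wagstaff} E.~Wagstaff, F.~Fuchs, M.~Engelcke, M.~Osborne and I.~Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23 (2022).
\end{thebibliography}

\end{document}
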